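\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\fg}{\mathfrak{g}}
\newcommand{\SU}{\mathrm{SU}}
\newcommand{\SO}{\mathrm{SO}}
\newcommand{\Sp}{\mathrm{Sp}}
\newcommand{\Spin}{\mathrm{Spin}}

\title{Small highest weights make the gradient variance typical}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
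\maketitle

\begin{abstract}
The theory of barren plateaus judges a variational quantum circuit by the variance of its gradient, whereas an optimizer starts from a single random point. We ask whether the variance gives the size of the gradient at that point. It need not: a collective-spin circuit that meets a recent representation-theoretic criterion for trainability has an exponentially small median gradient. We show that the relevant invariant is the \emph{height} of the representation, the largest sum of Dynkin labels of an irreducible component. Let a semisimple group act on $n$ qubits with bounded height. Then, for every input state and every observable, the squared derivative in the deep-circuit limit is within a factor $\mathrm{poly}(n/\delta)$ of the variance with probability $1-\delta$, and each of its normalized moments is polynomial in $n$. Neither the dimension of the group nor the size of the variance enters. Conversely, in every representation of height $h$, some state and observable lose a factor exponential in $h$. For matchgate circuits we determine the optimal exponents: the kurtosis is $O(n^4)$ and the squared derivative is typically at least $n^{-2-o(1)}$ times the variance. The extremal cost function is the characteristic polynomial of a random orthogonal matrix.
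\end{abstract}

\section{Introduction}

A parameterized quantum circuit has a barren plateau when the variance of its partial derivatives, over random parameters, is exponentially small in the number $n$ of qubits~\cite{mcclean}. For deep circuits this variance is well understood. It has a closed form when the observable lies in the Lie algebra of the circuit~\cite{fontana,ragone}, and representation theory extends the analysis beyond that case~\cite{diaz,alcantara,xsg}. In particular, Xie, Szpankowski and Grama~\cite{xsg} treat an arbitrary compact connected group, state $\rho$ and observable $\cM$. They bound the variance from below when $\rho^{\otimes2}$ and $\cM^{\otimes2}$ share a small irreducible subspace, and they give a sampling test that compares the variance with a tolerance.

Both tools certify a second moment. What an optimizer needs is a usable gradient at the point where it starts. A small variance forces a small gradient at most points, but a large variance may come entirely from rare ones. This happens within the scope of the criterion of~\cite{xsg}. For collective spin rotations with $\rho=\cM=|0\rangle\langle0|^{\otimes n}$, the criterion correctly gives an inverse-polynomial variance, and yet the median gradient is at most $n2^{-n/2}$ (Section~\ref{sec:regimes}). We therefore ask: \emph{for which representations is the variance typical, whatever the state and the observable?}

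In this work we answer the question in terms of the height of the representation. At bounded height, the squared derivative is within a polynomial factor of the variance with high probability (Theorem~\ref{thm:main}). This covers universal circuits, matchgates, number-conserving free fermions, and circuits that are universal within any number of symmetry sectors. The group may have exponential dimension and the variance may be exponentially small. In every representation of height $h$, on the other hand, coherent states lose a factor of order $e^{h/2}$ (Proposition~\ref{prop:converse}). For matchgates we find the exact polynomial exponents (Theorem~\ref{thm:match}).

Earlier results on the distribution of circuit outputs treat special observables or polynomials of low degree. For Haar-random unitary or orthogonal circuits, Pauli expectation values are asymptotically Gaussian~\cite{garcia}. For free fermions, the probability of a basis outcome exceeds a constant fraction of its mean with constant probability when the input is a suitable magic state~\cite{oszmaniec}. Cao, Tang and Eisert~\cite{cao} bound the positive moments of this probability for all pure half-filled inputs, and Lami~\cite{lami} finds its exact law for Gaussian inputs. In these three works the observable is a Gaussian projector, and none gives a high-probability lower bound for all inputs. General small-ball inequalities on the unitary group~\cite{fgz,ahs} have exponents that decay with the degree of the polynomial. A free-fermion cost function can have degree of order $n$, and these inequalities then lose an exponential factor.

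Our bound depends on the number of columns of the relevant Young diagrams, while the degree is their number of boxes. We reveal a Haar-random matrix one column at a time, a device used in~\cite{bhny} for characteristic polynomials and in~\cite{fgz} for general polynomials. The new step is that, for a randomly chosen column, the branching rules make the conditional second moment a \emph{bounded} function of that column. On a sphere of dimension $m$ it then has variance $O(1/m)$, and these variances add up to a logarithm.

Section~\ref{sec:results} states the results and Section~\ref{sec:discussion} discusses their limitations. The Methods prove the main theorem. The Supplementary Materials prove the converse, the criterion in terms of gates, and the matchgate exponents.

\section{Results}\label{sec:results}

\subsection{Preliminary}

We use the setting of~\cite{xsg}. Let $G$ be a compact connected Lie group with Lie algebra $\fg$. Let $(\cH,\Pi)$ be a unitary representation with derivative $\pi_*$, where $\dim\cH\le2^n$ and $n\ge2$. The ansatz repeats the gates $\exp(\theta\pi_*(g_q))$ with independent uniform angles, where $g_1,\dots,g_k$ generate $\fg$. For a state $\rho$ and a Hermitian operator $\cM$, the cost and its derivative at a gate with generator $H=\pi_*(g_j)$ are
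\begin{equation}\label{eq:setting}
C(g)=\tr\{\cM\,\Pi(g)\rho\,\Pi(g)^\dagger\},\qquad
\partial C=\tr\{\cM\,U_-[H,U_+\rho U_+^\dagger]U_-^\dagger\}.
\end{equation}
Here $U_\pm=\Pi(g_\pm)$ are the segments on the two sides of the gate. We work in the \emph{deep limit}, in which $g_\pm$ are independent and Haar distributed. By the expressibility theorem of~\cite{xsg}, every moment of a segment converges to its Haar value as its depth grows, so the segments converge in law to this limit. Invariance of the Haar measure gives $\E\,\partial C=0$. We assume $\Var:=\E(\partial C)^2>0$ and study
\[
X:=(\partial C)^2/\Var .
\]

\begin{remark}
The $2$-design property determines $\Var$ but not the law of $X$. For random Clifford segments, a stabilizer state, and a Pauli observable and generator, $X=0$ with probability $1-O(2^{-n})$.
\end{remark}

\begin{definition}
The \emph{height} of an irreducible representation with highest weight $\lambda$ is the sum of its Dynkin labels $\langle\lambda,\beta^\vee\rangle$ over the simple roots $\beta$ of $\fg$. The height of $\Pi$ is the largest height of an irreducible component of $\cH$. The \emph{central multiplicity} of $\Pi$ is the largest number of distinct characters of the centre of $\fg$ with which one irreducible representation of $[\fg,\fg]$ occurs in $\mathrm{End}(\cH)$. It equals $1$ if $\fg$ is semisimple.
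\end{definition}

\begin{example}
The standard representation of $\SU(2^n)$, the spinor representation of $\Spin(2n)$, and the compound representation of $\SU(n)$ on $\bigoplus_a\Lambda^a(\mathbb C^n)$ have height $1$. So does $\prod_a\SU(d_a)$ on $\bigoplus_a\mathbb C^{d_a}\otimes\mathbb C^{m_a}$, for any number of blocks. Idle qubits do not change the height. The collective action of $\SU(2)$ and the local action of $\SU(2)^n$ on $n$ qubits have height $n$.
\end{example}

\subsection{Moment bounds from the highest weights}

\begin{theorem}[The variance is typical]\label{thm:main}
For all $h,z\ge1$ there are constants $s_0,B>0$, and a constant $A_s$ for each $s\ge-s_0$, with the following property. If $\Pi$ has height at most $h$ and central multiplicity at most $z$, then for all $\rho$, $\cM$ and $H\in\pi_*(\fg)$ with $\Var>0$,
\begin{equation}\label{eq:moments}
\E X^s\le n^{A_s}\qquad(s\ge-s_0).
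\end{equation}
In particular, for every $\delta\in(0,1)$, with probability at least $1-\delta$,
\begin{equation}\label{eq:typical}
(\delta/n)^B\,\Var\;\le\;(\partial C)^2\;\le\;(2/\delta)\,\Var .
\end{equation}
Both statements also hold for $C(g)-a$ in place of $\partial C$, for Haar-random $g$ and any real $a$, with $\E(C-a)^2$ in place of $\Var$.
\end{theorem}

The upper bound in \eqref{eq:typical} is Markov's inequality. The lower bound comes from the negative moment in \eqref{eq:moments}. A bound on the height cannot be dispensed with.

\begin{proposition}[Large height]\label{prop:converse}
Let $\cH_\lambda\subseteq\cH$ be an irreducible component of height $h$ on which $H$ is not a scalar. Let $\rho=\cM$ project onto a highest-weight vector of $\cH_\lambda$. Then $\Var>0$, and
\[
\Pr\bigl[X\le40\,e^{-h/2}\bigr]\ge\tfrac14 .
\]
\end{proposition}

Thus, for semisimple groups, the variance is typical up to polynomial factors for all states and observables when $h=O(1)$, and it is not when $h/\log n\to\infty$.

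\subsection{Criteria and representative regimes}\label{sec:regimes}

\paragraph{Reading the height from the gates.}
One does not need the highest weights to apply Theorem~\ref{thm:main}.

\begin{lemma}\label{lem:gates}
Suppose that each $\pi_*(g_q)$ has at most $\ell+1$ distinct eigenvalues, that at most $r$ simple ideals of $\fg$ act non-trivially on any one irreducible component of $\cH$, and that the centre of $\fg$ has dimension $c$. Then the height is at most $\ell r$ and the central multiplicity is at most $(\ell+1)^{2c}$.
\end{lemma}

For example, \eqref{eq:typical} holds with one absolute constant $B$ for all circuits of Pauli rotations or two-qubit gates whose Lie algebra is simple.

\paragraph{A large variance with a vanishing median.}
Let $\SU(2)$ act collectively on $n$ qubits, with $\rho=\cM=|0\rangle\langle0|^{\otimes n}$ and $H=-\frac i2\sum_aZ^{(a)}$. Both $\rho^{\otimes2}$ and $\cM^{\otimes2}$ lie in one irreducible subspace of dimension $2n+1$, as the criterion of~\cite{xsg} requires. Section~\ref{sec:coherent} shows that
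\begin{equation}\label{eq:spin}
\Var=\frac{n}{6(2n+1)},\qquad |\partial C|\le n\,\xi^{n/2}\quad\text{with $\xi$ uniform on }[0,1].
\end{equation}
After $H$ is scaled to norm one, the variance is $\Theta(n^{-2})$ and there is no barren plateau in the usual sense. Nevertheless $|\partial C|\le ne^{-\sqrt n/2}$ with probability at least $1-n^{-1/2}$, and its median is at most $n2^{-n/2}$.

\paragraph{A worked instance: matchgates.}
Let $\Spin(2n)$, $n\ge4$, act on $\mathcal F\otimes\mathcal A$. Here $\mathcal F$ is the Fock space of $n$ modes, with Majorana operators $\gamma_1,\dots,\gamma_{2n}$, and $\mathcal A$ is an idle register of any finite dimension.

\begin{theorem}[Optimal exponents]\label{thm:match}
There is an absolute constant $s_1>0$ such that, for all $\rho$, $\cM$ and $H$ with $\Var>0$,
\[
\E X^s\le c_s\,n^{2s(s-1)}\qquad\text{for }s\in[-s_1,0]\cup[1,\infty),
\]
where $c_s$ depends only on $s$. If $\mathcal A\cong\mathcal F$, $\rho=\cM$ projects onto a maximally entangled vector, and $H=\frac12\gamma_1\gamma_2$, then $\E X^s=\Theta(n^{2s(s-1)})$ for every fixed $s>-\frac14$.
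\end{theorem}

The largest possible kurtosis $\E X^2$ is therefore $\Theta(n^4)$. Markov's inequality with a small negative $s$ gives $\Pr[X\le n^{-2-\epsilon}]\to0$ for every $\epsilon>0$, uniformly in $\rho$, $\cM$ and $H$. With a small positive $s$ it gives $\Pr[X\ge n^{-2+\epsilon}]\to0$ in the entangled example. So a polynomial loss in \eqref{eq:typical} is unavoidable even at height $1$.

\subsection{Consequences for sampling}

The test of~\cite{xsg} can certify that $\Var\ge1/\mathrm{poly}(n)$. Under the hypotheses of Theorem~\ref{thm:main}, it then also certifies an inverse-polynomial derivative at all but an inverse-polynomial fraction of the starting points. The theorem also justifies the usual numerical estimate of a small variance from a modest sample of simulated circuits.

\begin{corollary}
Under the hypotheses of Theorem~\ref{thm:main}, the mean of $(\partial C)^2$ over at least $n^{A_2}/(\delta\epsilon^2)$ independent circuits lies in $(1\pm\epsilon)\Var$ with probability at least $1-\delta$, however small $\Var$ is.
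\end{corollary}

This is Chebyshev's inequality with \eqref{eq:moments} at $s=2$. It concerns exact derivatives. On a quantum device, resolving an exponentially small variance remains expensive, but the expense is due to shot noise and not to rare circuits.

Finally, let $\cH$ be irreducible of bounded height and let $\cM$ be a rank-one projector. Then $\E C=1/\dim\cH$, and the last statement of Theorem~\ref{thm:main} gives $C\ge(\delta/n)^{B/2}/\dim\cH$ with probability $1-\delta$. For fermion sampling, active or passive, this is a high-probability lower bound on the outcome probabilities for every input state in a given parity or particle-number sector.

\section{Discussion}\label{sec:discussion}

At bounded height, a computation of the variance determines the gradient at a typical starting point up to a polynomial factor. At large height it can be wrong by an exponential factor, even when the group is as small as $\SU(2)$.

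Three limitations remain. First, we give no bound on the depth needed to approach the deep limit. Second, the exponents in Theorem~\ref{thm:main} are not optimized and grow quickly with $h$, so we do not settle the range in which $h$ is unbounded but $O(\log n)$. Third, the results concern the initial point and not the later course of an optimizer.

\section{Methods}

We write $a\lesssim b$ when $a\le cb$ for a constant $c$ that depends only on fixed parameters, such as a level, a degree or the order of a moment. Such constants never depend on the group, on $n$ or on the function. Norms of functions refer to the invariant probability measure, and $\|\cdot\|_2$ of a matrix is its Hilbert--Schmidt norm.

\subsection{Auxiliary facts}

Let $G$ be simple and simply connected. The \emph{level} of an irreducible representation $(V_\lambda,\pi_\lambda)$, of dimension $d_\lambda$, is the maximum of $\langle w,\beta^\vee\rangle$ over its weights $w$ and the long roots $\beta$. It lies between the height and six times the height, because the comarks lie between $1$ and $6$. It is invariant under duality and subadditive under tensor products. For an integer $\kappa\ge1$, let $\cP_\kappa(G)$ be the span of the matrix coefficients of level at most $\kappa$. This space is finite-dimensional and invariant under left and right translations.

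Let $G_m$ denote $\Spin(m)$, $\SU(m)$ or $\Sp(m)$, with $m\ge8$. These account for all but finitely many simple groups. They act on $\mathbb R^N$ with $N=m$, $2m$ or $4m$, and $G_m/G_{m-1}=S^{N-1}$. In standard coordinates the level is $\lambda_1+\lambda_2$, $\lambda_1-\lambda_m$ or $\lambda_1$, respectively. Restriction to $G_{m-1}$ does not increase it. When $\lambda$ has integer coordinates, put $|\lambda|=\sum_i|\lambda_i|$, minimized over common shifts for $\SU(m)$. Then $V_\lambda$ occurs in $(\mathbb C^N)^{\otimes|\lambda|}$. The matrix coefficients with $|\lambda|\le D$ span the polynomials of degree at most $D$ in the real matrix entries, and these lie in $\cP_D$.

\begin{fact}[Branching]\label{fact:branch}
A representation $V_\lambda$ of level at most $\kappa$ splits into at most $4^\kappa$ irreducible summands under $G_{m-1}$. A given irreducible representation of $G_{m-1}$ occurs at most $4^\kappa$ times in the direct sum of all such $V_\lambda$. A right $G_{m-1}$-invariant function in $\cP_{2\kappa}$ is a polynomial of degree at most $4\kappa$ on $S^{N-1}$.
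\end{fact}

This follows from the interlacing rules~\cite[Chapter 8]{gw}. When one of two interlacing sequences is fixed, the entries of the other range over intervals of total length at most $2\kappa$. An interval of length $a$ allows at most $2^a$ values. For $\Sp(m)$ there are two interlacing steps, each of total length at most $\kappa$. The representations in $L^2(S^{N-1})$ have highest weights $(p,0,\dots,0)$, $(p,0,\dots,0,-q)$ or $(p,q,0,\dots,0)$, respectively. They occur only in the spherical harmonics of degree $|\lambda|$, which is at most twice the level.

\begin{fact}[Hypercontractivity]\label{fact:hyper}
For fixed $D$ and $q<\infty$, polynomials of degree at most $D$ on $S^{N-1}$ or on $G_m$ satisfy $\|f\|_q\lesssim\|f\|_1$.
\end{fact}

Indeed, in the Euclidean or Hilbert--Schmidt metric the Ricci curvature is $\gtrsim m$~\cite[Section 4.4]{agz}, and the Laplacian has eigenvalues $\lesssim m$ on these polynomials. The Bakry--\'Emery criterion and hypercontractivity of the heat semigroup~\cite[Chapter 5]{bgl} give $\|f\|_q\lesssim\|f\|_2$. H\"older's inequality then replaces $2$ by $1$.

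\begin{fact}[Tur\'an--Nazarov inequality~\cite{nazarov}]\label{fact:turan}
A non-zero trigonometric polynomial $f$ on the circle with at most $J$ terms satisfies $\Pr[|f|\le\epsilon\|f\|_\infty]\le c\,\epsilon^{1/J}$ for an absolute constant $c$. Hence $\E|f|^{-t}\lesssim\|f\|_\infty^{-t}$ for $0\le t<1/J$.
\end{fact}

For a closed subgroup $K\subseteq G$ and a function $\phi$ on $G$, define
\[
\phi_{x,y}(k)=\phi(xky^{-1}),\qquad R_K(x,y)=\|\phi_{x,y}\|_{L^2(K)}^2 .
\]
Below, $x,y\in G$ and $k\in K$ are independent and Haar distributed. The isotypic components of $\phi$ are written $\phi_\lambda(g)=\sqrt{d_\lambda}\tr\{F_\lambda\pi_\lambda(g)\}$, so that $\|\phi_\lambda\|_2=\|F_\lambda\|_2$.

\begin{fact}[Random cosets]\label{fact:coset}
Let $\Sigma$ be a set of irreducible types of $K$, and let $P_{\lambda,\Sigma}$ project $V_\lambda$ onto its summands of these types. The $\Sigma$-component of $\phi_{x,y}$ has mean squared norm $\sum_\lambda\|\phi_\lambda\|_2^2\tr\{P_{\lambda,\Sigma}\}/d_\lambda$. In particular, with $p=|\phi|^2$,
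\begin{equation}\label{eq:varR}
\Var[R_K]=\sum_{\mu\ne0}\|p_\mu\|_2^2\,\frac{\dim V_\mu^K}{d_\mu}.
\end{equation}
\end{fact}

\begin{proof}
The component is $\sum_\lambda\sqrt{d_\lambda}\tr\{F_\lambda\pi_\lambda(xk)P_{\lambda,\Sigma}\pi_\lambda(y)^{-1}\}$. By Schur orthogonality its mean square over $x$ is $\sum_\lambda\|P_{\lambda,\Sigma}\pi_\lambda(y)^{-1}F_\lambda\|_2^2$. Now average over $y$. For \eqref{eq:varR}, apply this to $p$ and the trivial type.
\end{proof}

\subsection{Revealing one column at a time}

\begin{lemma}\label{lem:step}
Let $m>8$, let $\phi\in\cP_\kappa(G_m)$ have $\|\phi\|_2=1$, and put $R=R_{G_{m-1}}$ and $\sigma=1/(20\kappa)$. Then $\E R=1$ and $\Var[R]\lesssim1/m$. For every fixed $s\ge-\sigma$,
\begin{equation}\label{eq:step}
\E R^s=1+\tfrac12s(s-1)\Var[R]+O(m^{-3/2}).
\end{equation}
\end{lemma}

\begin{proof}
Let $P_{\lambda i}$ be the projectors of an orthogonal decomposition of $V_\lambda$ into irreducible subspaces for $G_{m-1}$. Then
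\[
\phi_{x,y}(k)=\sum_{\lambda,i}\sqrt{d_\lambda}\,\tr\{P_{\lambda i}\pi_\lambda(y)^{-1}F_\lambda\pi_\lambda(x)P_{\lambda i}\,\pi_\lambda(k)\}.
\]
Terms of different types are orthogonal on $G_{m-1}$, and by Fact~\ref{fact:branch} at most $4^\kappa$ terms share a type. Cauchy--Schwarz and Schur orthogonality give, for every $x$,
\[
R(x,y)\le W(y):=4^\kappa\sum_{\lambda,i}\frac{d_\lambda}{\tr P_{\lambda i}}\,\bigl\|P_{\lambda i}\pi_\lambda(y)^{-1}F_\lambda\bigr\|_2^2 .
\]
The summand $(\lambda,i)$ has mean $\|F_\lambda\|_2^2$, and there are at most $4^\kappa$ indices $i$ for each $\lambda$. Hence $\E W\le16^\kappa$.

Both $W$ and $R(\cdot,y)$ are right $G_{m-1}$-invariant elements of $\cP_{2\kappa}$, so they are polynomials of degree at most $4\kappa$ on $S^{N-1}$. Moreover $R(\cdot,y)$ has mean $1$. Bernstein's inequality on great circles gives $|\nabla R(\cdot,y)|\le4\kappa W(y)$. The Poincar\'e inequality of the sphere then gives $\|R(\cdot,y)-1\|_2\le4\kappa W(y)/\sqrt{N-1}$. Applying Fact~\ref{fact:hyper} first in $x$ and then in $y$, we get
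\begin{equation}\label{eq:Rq}
\E|R-1|^q\lesssim m^{-q/2}\qquad\text{for every fixed }q\ge1.
\end{equation}

To control small values, fix $y$ and let $u_0\in S^{N-1}$ maximize $R(\cdot,y)$. A uniform point of the sphere is $u_0\cos\theta+u'\sin\theta$, where $u'\perp u_0$ is independent of $\theta$, and $\theta$ has density $\lesssim\sqrt m$. On each great circle through $u_0$, $R$ is a trigonometric polynomial with at most $9\kappa$ terms and maximum at least $1$. Fact~\ref{fact:turan} gives $\E R^{-2\sigma}\lesssim\sqrt m$.

The remainder of the second-order Taylor expansion of $R^s$ at $1$ is
\[
\lesssim|R-1|^3+(1+R^2+R^s)\,\mathbf 1_{|R-1|>1/2}.
\]
By \eqref{eq:Rq}, the first term has mean $\lesssim m^{-3/2}$ and the event in the second has probability $\lesssim m^{-4}$. By Cauchy--Schwarz the second term has mean $\lesssim m^{1/4}m^{-2}$.
\end{proof}

\begin{lemma}\label{lem:rank}
For $s\ge-\sigma$ there is $a=a(\kappa,s)\ge1$ such that every unit vector $\phi\in\cP_\kappa(G_m)$ satisfies
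\[
\E R_{G_{m'}}^s\le(m/m')^a\quad(8\le m'\le m),\qquad \E|\phi|^{2s}\lesssim m^a .
\]
For the finitely many other simple groups, $\E|\phi|^{2s}\lesssim1$.
\end{lemma}

\begin{proof}
First fix one simple group $G$. Positive moments are bounded because $\cP_\kappa(G)$ is finite-dimensional. Consider the conjugates of the circle subgroup generated by the coroot of a long root. Their tangents span $\fg$, so a finite product of them has non-empty interior. Since $G$ is compact and connected, a longer product satisfies $T_1\cdots T_q=G$. For each $x$, the function $\phi(xT_1(\theta_1)\cdots T_q(\theta_q))$ has degree at most $\kappa$ in each angle, and it has modulus at least $1$ at some point $\theta^*$. Apply Fact~\ref{fact:turan} to one angle at a time, each time replacing $\theta_i$ by $\theta_i^*$. Averaging over $x$ gives $\E|\phi|^{-2\sigma}\lesssim1$.

For $G_m$, Lemma~\ref{lem:step} gives $\E R^s\le1+a/m\le(m/(m-1))^a$. Given $x$ and $y$, the function $\phi_{x,y}/\sqrt R$ is a unit vector of $\cP_\kappa(G_{m-1})$. Multiplying $x$ and $y$ on the right by independent Haar elements of $G_{m-1}$ does not change their law. Induction on $m$ therefore gives the first inequality. The second follows from the case $m'=8$ and the bound for the fixed group $G_8$.
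\end{proof}

\subsection{From the rank to the number of qubits}

Lemma~\ref{lem:rank} suffices when $m$ is polynomial in $n$. For larger $m$ we stop revealing columns once the remaining function is close to a polynomial of bounded degree. We then need an auxiliary small-ball estimate. Any positive exponent will do, but unlike in~\cite{fgz,ahs} the prefactor must not grow with $m$. (A remark in~\cite{fgz} states without proof that it has to grow. In the form below it does not.)

\begin{lemma}\label{lem:degree}
For every $D\ge1$ there is $\eta>0$ such that all non-zero polynomials $\psi$ of degree at most $D$ on $G_m$ satisfy $\Pr[|\psi|^2\le\delta\|\psi\|_2^2]\lesssim\delta^\eta$ for $0<\delta<1$.
\end{lemma}

\begin{proof}
Let $\|\psi\|_2=1$. Take $\sigma$ and $a=a(D,-\sigma)$ for the level $D$, and let $r\ge8$ be an integer. If $m\le r^2$, Lemma~\ref{lem:rank} bounds the probability by $\lesssim r^{2a}\delta^\sigma$.

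Otherwise, let $K$ be the image of $\Spin(r)$ in $G_m$, acting by $\lfloor m/r\rfloor$ identical real diagonal blocks and trivially on the remaining coordinates. The character $\chi$ of $\mathbb C^N$ satisfies $|\chi|\le N$ and $\int_K|\chi|\le\frac Nm(\frac mr+r)\le2N/r$. For $1\le|\mu|\le2D$ it follows that
\[
\dim V_\mu^K\le\int_K|\chi|^{|\mu|}\le2N^{|\mu|}/r,
\]
while $d_\mu\gtrsim N^{|\mu|}$ by Weyl's dimension formula. By \eqref{eq:varR} and Fact~\ref{fact:hyper}, $\Var[R_K]\lesssim\|\psi\|_4^4/r\lesssim1/r$. Hence $\Pr[R_K\le\frac12]\lesssim1/r$. Each $\psi_{x,y}$ is a polynomial of degree at most $D$ on $\Spin(r)$, to which Lemma~\ref{lem:rank} applies.

In both cases the probability is $\lesssim1/r+r^{2a}\delta^\sigma$. Choose $r$ of order $\delta^{-\sigma/(2a+1)}$.
\end{proof}

Call a space of functions \emph{regular} if its non-zero elements satisfy
\begin{equation}\label{eq:regular}
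\E|f|^{2s}\le n^{A_s}\|f\|_2^{2s}\qquad(s\ge-s_0),
\end{equation}
where $s_0>0$ and $A_s$ depend only on the fixed parameters. Since $n\ge2$, constant factors can be absorbed into $A_s$. Up to a change of constants, the case $s<0$ is equivalent to a bound $\Pr[|f|\le\epsilon\|f\|_2]\le n^A\epsilon^c$ with $c>0$.

\begin{proposition}\label{prop:simple}
For $G$ simple and simply connected, the span of the matrix coefficients of irreducible representations of level at most $\kappa$ and dimension at most $4^n$ is regular, with constants depending only on $\kappa$.
\end{proposition}

\begin{proof}
Let $\phi$ be a unit vector of this space. By Lemma~\ref{lem:rank} we may assume $G=G_m$ with $m>8n$.

\emph{The weights are sparse.} For $\SU(m)$, shift each highest weight so that its most frequent coordinate is zero. In all three families, a highest weight with $q$ non-zero coordinates then has a Weyl orbit of size at least $2^{q-1}$. This follows from sign changes for $\Spin(m)$ and $\Sp(m)$, and from the multinomial count for $\SU(m)$. So $q\le2n+1$. Some coordinate is therefore zero, and all coordinates are integers. Put $\Delta=3\kappa n$. By convexity, every weight $w$ that occurs is an integer vector with $\sum_i|w_i|\le\Delta$ and $|w_i|\le\kappa$.

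\emph{Restriction lowers the degree.} Let $T\ge\Delta^2$, and suppose for now that $m>8T$. Put $m'=\lfloor m/T\rfloor$ and $K=G_{m'}$. Write $\phi_{x,y}=\psi+\psi'$, where $\psi$ collects the $K$-types $\nu$ with $|\nu|\le D$. We claim that for every integer $p\ge1$ there is $D=D(\kappa,p)$ with
\begin{equation}\label{eq:high}
\E|\psi'(k)|^2\lesssim T^{-p}.
\end{equation}

Choose a weight $w$ of $V_\lambda$ uniformly, with multiplicity, and let $w'$ be its restriction to $K$. The law of $w$ is invariant under permutations of the coordinates, and $K$ sees at most a fraction $2/T$ of them. So $K$ sees $q$ or more non-zero coordinates with probability at most $(2\Delta/T)^q\le(2/\sqrt T)^q$. Outside this event the Euclidean norm satisfies $\|w'\|^2\le q\kappa^2$, and in any case $\|w'\|^2\le\kappa\sqrt T$. With $q=2p+1$ we obtain
\[
\E\bigl(\|w'\|^2-q\kappa^2\bigr)_+\lesssim T^{-p}.
\]

Let $\zeta$ be half the sum of the positive roots of $K$. By the Casimir formula, the mean of $\|w'\|^2$ over a summand of type $\nu$ is
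\[
\frac{\operatorname{rank}K}{\dim K}\,\langle\nu,\nu+2\zeta\rangle\ge\frac1{3m'}\cdot\frac{m'|\nu|}4=\frac{|\nu|}{12}.
\]
For $\Spin$ and $\Sp$, the bound on $\langle\nu,2\zeta\rangle$ is Chebyshev's sum inequality. For $\SU$ it follows from $\langle\nu,2\zeta\rangle=\frac12\sum_{i,j}|\nu_i-\nu_j|$. Take $D=12(q\kappa^2+1)$ and apply Jensen's inequality on each summand. The types with $|\nu|>D$ then occupy a fraction $\lesssim T^{-p}$ of $V_\lambda$. Fact~\ref{fact:coset} gives \eqref{eq:high}.

\emph{Lower tail.} Let $a=a(\kappa,-\sigma)$ and $b=(a+1)/\sigma$, and fix $p\ge b+3$. By Lemma~\ref{lem:rank}, \eqref{eq:high} and Markov's inequality, outside an event of probability $\lesssim1/T$ we have
\[
R_K\ge T^{-b},\qquad\|\psi'\|_2^2\le T^{-b-2},\qquad|\psi'(k)|^2\le T^{-b-2}.
\]
The first two conditions depend only on $x,y$ and imply $\|\psi\|_2^2\ge T^{-b}/2$. Given them, Lemma~\ref{lem:degree} yields $|\psi(k)|^2\ge4T^{-b-2}$ except with probability $\lesssim T^{-2\eta}$. Since $xky^{-1}$ is Haar distributed,
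\begin{equation}\label{eq:lower}
\Pr\bigl[|\phi|^2<T^{-b-2}\bigr]\lesssim T^{-\min(1,2\eta)}.
\end{equation}

\emph{Upper tail.} Given $s>0$, let $a'=a(\kappa,s+2)$ and fix $p\ge a'(s+1)$. Fact~\ref{fact:hyper} and Lemma~\ref{lem:rank} give $\E|\psi(k)|^{2(s+2)}\lesssim\E R_K^{s+2}\lesssim T^{a'}$. Together with \eqref{eq:high}, this gives
\begin{equation}\label{eq:upper}
\Pr\bigl[|\phi|^2>4T^{a'}\bigr]\lesssim T^{-a'(s+1)}.
\end{equation}

If $m\le8T$, then \eqref{eq:lower} and \eqref{eq:upper} follow directly from Lemma~\ref{lem:rank} and Markov's inequality. Both therefore hold for every $T\ge(3\kappa n)^2$. Integrating the two tails proves \eqref{eq:regular}.
\end{proof}

\subsection{Many simple factors}

\begin{lemma}\label{lem:tensor}
Let $\phi(x,y)=\sum_ie_i(x)f_i(y)$, where the $e_i$ are orthonormal in a regular space and each $f_i$ satisfies \eqref{eq:regular} with common constants. Then $\phi$ satisfies \eqref{eq:regular}, with the sum of the two exponents and the smaller of the two values of $s_0$.
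\end{lemma}

\begin{proof}
Let $\|\phi\|_2=1$. For $0\le s\le1$, use Jensen's inequality. For other $s$, integration over $x$ gives at most $n^{A_s}(\sum_i|f_i(y)|^2)^s$. By convexity, $(\sum_i|f_i|^2)^s\le\sum_i\|f_i\|_2^2\,(|f_i|/\|f_i\|_2)^{2s}$. Now integrate over $y$.
\end{proof}

The number of simple factors of $G$ may be exponential in $n$, so this lemma cannot be applied to them one by one. We combine it with the decoupling argument of Costello, Tao and Vu~\cite{ctv}.

\begin{lemma}\label{lem:many}
Let $E_\alpha$ be finitely many regular spaces, with common constants, of functions of independent variables $x_\alpha$. Suppose that each contains the constant functions and is closed under conjugation, and let $E_\alpha^0$ be its mean-zero part. For fixed $d$, the space $\bigoplus_{|S|\le d}\bigotimes_{\alpha\in S}E_\alpha^0$ is regular, with constants independent of the number of variables.
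\end{lemma}

\begin{proof}
By taking real and imaginary parts, we may restrict to real functions.

First let $f=\sum_\alpha f_\alpha$ with $f_\alpha\in E_\alpha^0$ and $\|f\|_2=1$. The Marcinkiewicz--Zygmund inequality gives $\|f\|_q^2\lesssim\sum_\alpha\|f_\alpha\|_q^2$ for $q\ge2$, which bounds the positive moments. If some $\|f_\alpha\|_2\ge\sqrt\epsilon$, condition on the other variables. Regularity of $E_\alpha$ then gives $\Pr[|f|\le\epsilon]\le n^A\epsilon^{c/2}$. Otherwise the Berry--Esseen theorem gives
\[
\Pr[|f|\le\epsilon]\lesssim\epsilon+\sum_\alpha\|f_\alpha\|_3^3\le\epsilon+n^{A_{3/2}}\sqrt\epsilon .
\]
So the additive space $\bigoplus_\alpha E_\alpha^0$ is regular. By Lemma~\ref{lem:tensor}, so is a tensor product of $d$ additive spaces.

Now use induction on $d$, the case $d=0$ being trivial. Let $\phi=\sum_S\phi_S$ be a unit vector, and let $\phi^{\rm top}=\sum_{|S|=d}\phi_S$. Colour the indices independently and uniformly with $d$ colours. Let $\phi^{\rm col}$ be the sum of those $\phi_S$ for which $S$ contains every colour. It lies in a tensor product of $d$ additive spaces, has norm at most $1$, and averages over the colourings to $(d!/d^d)\phi^{\rm top}$. The triangle inequality therefore bounds the positive moments of $\phi^{\rm top}$, and hence those of $\phi$.

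Fix a colouring with $\|\phi^{\rm col}\|_2\ge e^{-d}\|\phi^{\rm top}\|_2$. Take two independent copies $x_i^0,x_i^1$ of the variables of each colour $i$, and put
\[
\Psi=\sum_{\omega\in\{0,1\}^d}(-1)^{\omega_1+\dots+\omega_d}\,\phi(x_1^{\omega_1},\dots,x_d^{\omega_d}).
\]
Only $\phi^{\rm col}$ contributes to this sum. Thus $\Psi$ lies in a tensor product of $d$ additive spaces, and $\|\Psi\|_2=2^{d/2}\|\phi^{\rm col}\|_2$. By $d$ applications of Cauchy--Schwarz, all $2^d$ terms have modulus at most $\epsilon$ with probability at least $\Pr[|\phi|\le\epsilon]^{2^d}$. Hence
\[
\Pr[|\phi|\le\epsilon]^{2^d}\le\Pr[|\Psi|\le2^d\epsilon].
\]
If $\|\phi^{\rm top}\|_2\ge\sqrt\epsilon$, this gives the required small-ball bound. Otherwise Chebyshev's inequality gives
\[
\Pr[|\phi|\le\epsilon]\le\sqrt\epsilon+\Pr\bigl[|\phi-\phi^{\rm top}|\le2\epsilon^{1/4}\bigr].
\]
For $\epsilon\le\frac12$ we have $\|\phi-\phi^{\rm top}\|_2\ge\frac12$, and the induction hypothesis applies.
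\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
After passing to a finite cover, $G=Z\times\prod_\alpha G_\alpha$, where $Z$ is a torus and each $G_\alpha$ is simple and simply connected. Let $E$ be the span of the matrix coefficients of $\mathrm{End}(\cH)\cong\cH\otimes\cH^*$. An irreducible constituent has the form $\chi\otimes\bigotimes_\alpha V_{\mu_\alpha}$. At most $2h$ of the $\mu_\alpha$ are non-zero, and each has level at most $12h$ and dimension at most $4^n$.

Let $\phi\in E$. For each fixed element of $Z$, it lies in one regular space of functions on $\prod_\alpha G_\alpha$, by Proposition~\ref{prop:simple} and Lemma~\ref{lem:many}. Each coefficient $f$ of $\phi$ in the Peter--Weyl basis of that space is a combination of at most $z$ characters of $Z$. Thus $|f|\le\sqrt z\,\|f\|_2$. If $Z$ is non-trivial, choose a circle subgroup on which these characters are distinct. On each of its cosets $f$ has $L^2$ norm $\|f\|_2$, so Fact~\ref{fact:turan} bounds a negative moment of $f$. By Lemma~\ref{lem:tensor}, $E$ is regular, and so is $E\otimes E$.

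We have $C-a\in E$, and by \eqref{eq:setting}, $\partial C\in E\otimes E$ as a function of $(g_-,g_+)$. This proves \eqref{eq:moments}. With $B=(A_{-s_0}+1)/s_0$, Markov's inequality shows that each side of \eqref{eq:typical} fails with probability at most $\delta/2$.
\end{proof}

\begin{thebibliography}{99}
\bibitem{mcclean} J. R. McClean, S. Boixo, V. N. Smelyanskiy, R. Babbush and H. Neven. Barren plateaus in quantum neural network training landscapes. \emph{Nat. Commun.} 9, 4812 (2018).
\bibitem{fontana} E. Fontana et al. Characterizing barren plateaus in quantum ans\"atze with the adjoint representation. \emph{Nat. Commun.} 15, 7171 (2024).
\bibitem{ragone} M. Ragone et al. A Lie algebraic theory of barren plateaus for deep parameterized quantum circuits. \emph{Nat. Commun.} 15, 7172 (2024).
\bibitem{diaz} N. L. Diaz, D. Garc\'ia-Mart\'in, S. Kazi, M. Larocca and M. Cerezo. Showcasing a barren plateau theory beyond the dynamical Lie algebra. arXiv:2310.11505.
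\bibitem{alcantara} P. Alc\^antara, L. Morais and R. Chaves. A representation-theoretic framework for characterizing barren plateaus. arXiv:2609.04462.
\bibitem{xsg} W. Xie, W. Szpankowski and A. Grama. Structure makes quantum circuits trainable. arXiv:2611.18378.
\bibitem{garcia} D. Garc\'ia-Mart\'in, M. Larocca and M. Cerezo. Deep quantum neural networks form Gaussian processes. arXiv:2305.09957.
\bibitem{oszmaniec} M. Oszmaniec, N. Dangniam, M. E. S. Morales and Z. Zimbor\'as. Fermion sampling: a robust quantum computational advantage scheme using fermionic linear optics and magic input states. \emph{PRX Quantum} 3, 020328 (2022).
\bibitem{cao} C. Cao, Y. Tang and J. Eisert. The magic cost of fermionic randomness. arXiv:2610.05093.
\bibitem{lami} G. Lami. Fermionic Porter--Thomas statistics and their emergence in random matchgate circuits. arXiv:2611.05479.
\bibitem{fgz} B. Fefferman, S. Ghosh and W. Zhan. Anti-concentration for the unitary Haar measure and applications to random quantum circuits. arXiv:2407.19561.
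\bibitem{ahs} S. Arunachalam, Q. Huang and M. Sinha. Learning random quantum circuits and the emergence of pseudorandomness. arXiv:2609.39821.
\bibitem{bhny} P. Bourgade, C. P. Hughes, A. Nikeghbali and M. Yor. The characteristic polynomial of a random unitary matrix: a probabilistic approach. \emph{Duke Math. J.} 145, 45--69 (2008).
\bibitem{gw} R. Goodman and N. R. Wallach. \emph{Symmetry, Representations, and Invariants}. Springer, 2009.
\bibitem{agz} G. W. Anderson, A. Guionnet and O. Zeitouni. \emph{An Introduction to Random Matrices}. Cambridge University Press, 2010.
\bibitem{bgl} D. Bakry, I. Gentil and M. Ledoux. \emph{Analysis and Geometry of Markov Diffusion Operators}. Springer, 2014.
\bibitem{nazarov} F. L. Nazarov. Local estimates for exponential polynomials and their applications to inequalities of the uncertainty principle type. \emph{St. Petersburg Math. J.} 5, 663--717 (1994).
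\bibitem{ctv} K. P. Costello, T. Tao and V. Vu. Random symmetric matrices are almost surely nonsingular. \emph{Duke Math. J.} 135, 395--413 (2006).
\bibitem{lv} L. Lov\'asz and S. Vempala. The geometry of logconcave functions and sampling algorithms. \emph{Random Struct. Algorithms} 30, 307--358 (2007).
\bibitem{yang} C. N. Yang. Concept of off-diagonal long-range order and the quantum phases of liquid He and of superconductors. \emph{Rev. Mod. Phys.} 34, 694--704 (1962).
\bibitem{ks} J. P. Keating and N. C. Snaith. Random matrix theory and $L$-functions at $s=1/2$. \emph{Commun. Math. Phys.} 214, 91--110 (2000).
\end{thebibliography}

\appendix
\renewcommand{\thesection}{S\arabic{section}}
\begin{center}{\Large\bfseries Supplementary Materials}\end{center}

\section{Coherent States}\label{sec:coherent}

\begin{proof}[Proof of Proposition~\ref{prop:converse}]
Put $g=g_-g_+$ and $Y=\mathrm{Ad}(g_+^{-1})g_j$. Then $g$ is Haar distributed and independent of $Y$, and
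\begin{equation}\label{eq:Y}
\partial C=\frac{d}{dt}C(ge^{tY})\Big|_{t=0}.
\end{equation}
Let $v$ be the unit highest-weight vector, and write $\pi_*(Y)v=iav+u$ with $a$ real and $u\perp v$. With $f=\langle v,\Pi(g)v\rangle$ and $f_u=\langle v,\Pi(g)u\rangle$, we have $C=|f|^2$ and $\partial C=2\operatorname{Re}(\bar ff_u)$.

The vector $v\otimes v$ generates a copy of $V_{2\lambda}$ in the symmetric square, and this copy contains $v\otimes u+u\otimes v$. Schur orthogonality gives $\E_g\bar f^2f_u^2=0$ and $\E_g|ff_u|^2=\|u\|^2/(2d_{2\lambda})$. Therefore
\begin{equation}\label{eq:cohvar}
\Var=\E\|u\|^2/d_{2\lambda}.
\end{equation}
If this were zero, every $\Pi(g_+)v$ would be an eigenvector of $H$. The eigenvalue would be constant by connectedness, and $H$ would be a scalar on $\cH_\lambda$. Hence $\Var>0$, and
\[
X\le4\,C\,\frac{d_{2\lambda}}{d_\lambda}\,\Xi,\qquad \Xi:=\frac{d_\lambda|f_u|^2}{\E\|u\|^2},\qquad\E\,\Xi=1 .
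\]

Let $\zeta$ be half the sum of the positive roots. For each positive root $\beta$, put $x_\beta=\langle\lambda,\beta\rangle/\langle\zeta,\beta\rangle$. For integers $t\ge0$, Schur orthogonality and Weyl's formula give
\[
\E C^t=1/d_{t\lambda}=\prod_\beta(1+tx_\beta)^{-1}.
\]
Moments determine a law on $[0,1]$. So $-\log C$ is distributed as $\sum_\beta x_\beta E_\beta$, with independent standard exponential variables $E_\beta$. This law is log-concave, so it is at least its mean $\sum_\beta x_\beta$ with probability at least $1/e$~\cite{lv}. Also $\Xi\le10$ with probability at least $9/10$.

Both events hold with probability at least $1/e-1/10>1/4$. In that case, using $\log\frac{1+2x}{1+x}\le\frac x{1+x}$,
\[
\log\frac X{40}\le\sum_\beta\Bigl(\log\frac{1+2x_\beta}{1+x_\beta}-x_\beta\Bigr)\le-\sum_\beta\frac{x_\beta^2}{1+x_\beta}\le-\frac h2 .
\]
The last step keeps only the simple roots, for which the $x_\beta$ are the Dynkin labels.
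\end{proof}

For the collective spin, $d_{2\lambda}=2n+1$ and $\|u\|^2=\frac n4\sin^2\vartheta$, where $\vartheta$ is the polar angle of a uniformly random axis. So \eqref{eq:cohvar} gives the variance in \eqref{eq:spin}. There is one positive root, with $x_\beta=n$. Hence $C=\xi^n$ with $\xi$ uniform on $[0,1]$, and $|\partial C|\le2\|u\|\sqrt C\le n\xi^{n/2}$.

\section{Gate Spectra}

\begin{proof}[Proof of Lemma~\ref{lem:gates}]
Fix an irreducible component of $\cH$ and a simple ideal that acts on it with level $\kappa$. Some generator $g_q$ has a non-zero component in this ideal. Choose a Cartan subalgebra that contains $g_q$. The long roots of the ideal span the dual of its Cartan subalgebra, so one of them has $\beta(g_q)\ne0$. They are all conjugate under the Weyl group, so some weight has $\langle w,\beta^\vee\rangle=\kappa$. The weights $w,w-\beta,\dots,w-\kappa\beta$ give $\kappa+1$ distinct eigenvalues of $\pi_*(g_q)$. Thus $\kappa\le\ell$, and the height is at most $\ell r$.

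Write $g_q=c_q+s_q$ with $c_q$ central and $s_q\in[\fg,\fg]$. The $c_q$ span the centre, so $c$ of them form a basis. Fix an irreducible representation $V_\mu$ of $[\fg,\fg]$, and one eigenvalue $e_q$ of each $s_q$ on it. If $V_\mu$ occurs in $\mathrm{End}(\cH)$ with the central character $\chi$, then $\chi(c_q)+e_q$ is a difference of two eigenvalues of $\pi_*(g_q)$. This leaves at most $(\ell+1)^{2c}$ possibilities for $\chi$.
\end{proof}

\section{Matchgate Circuits}

We prove Theorem~\ref{thm:match}. Let $\mathcal E_m\subseteq\cP_2$ be the span of the minors $\det g_{IJ}$ of $g\in\SO(m)$, that is, of the matrix coefficients of $\bigoplus_k\Lambda^k(\mathbb C^m)$. It is invariant under translations and restricts into $\mathcal E_{m-1}$. Since $\mathrm{End}(\mathcal F)\cong\bigoplus_k\Lambda^k(\mathbb C^{2n})$, every matchgate cost function lies in $\mathcal E_{2n}$.

We use Yang's theorem~\cite{yang}: for $N'$ fermions in $M'$ modes, both numbers even, the two-body reduced density matrix normalized to trace $N'(N'-1)$ has eigenvalues at most $N'(M'-N'+2)/M'$. Let $a_i^\dagger$ denote exterior multiplication by the $i$-th basis vector, and let $b\in\mathbb R^m$. On $\Lambda^k\otimes\Lambda^k$, the operator $Q=\sum_ib_i\,a_i^\dagger\otimes a_i^\dagger$ is, up to sign, the creation operator of a fermion pair in $2m$ modes. With $N'=2k+2$ and $M'=2m$, Yang's theorem gives
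\begin{equation}\label{eq:yang}
\bigl\|Q|_{\Lambda^k\otimes\Lambda^k}\bigr\|^2\le\|b\|^2\,(k+1)(m-k)/m .
\end{equation}

\begin{lemma}\label{lem:sharp}
For $m>8$ and a unit vector $\phi\in\mathcal E_m$, we have $\Var[R_{G_{m-1}}]\le4/m+O(m^{-3/2})$.
\end{lemma}

\begin{proof}
Let $p=|\phi|^2$. By \eqref{eq:varR}, the variance is $\sum_{j=1}^8\|p_j\|_2^2/d_j$, where $j$ labels the representation on spherical harmonics of degree $j$. Here $d_1=m$, and $d_j\gtrsim m^2$ for $j\ge2$.

We have $\|p\|_1=1$, and $\|p\|_2$ is polynomially bounded in $m$ by Lemma~\ref{lem:rank}. Interpolation gives $\|p\|_{1+\epsilon}\lesssim m^{1/4}$ for a small absolute $\epsilon>0$. By H\"older's inequality and Fact~\ref{fact:hyper}, $\|p_j\|_2^2=\int p\,p_j\lesssim m^{1/4}\|p_j\|_2$. The terms with $j\ge2$ therefore contribute $O(m^{-3/2})$.

It remains to show that $\|p_1\|_2\le2$. Equivalently, $\int p\,l\le2\|l\|_2$ for every real linear function $l$ of the matrix entries. Extend $\phi$ to $\mathrm O(m)$ as a combination of minors, and put $\tilde\phi=(1+\det g)\phi/\sqrt2$. By Jacobi's identity for complementary minors, $\tilde\phi$ is again a combination of minors. It has norm $1$, and $\int_{\mathrm O(m)}|\tilde\phi|^2l=\int_{\SO(m)}p\,l$. After left and right translations in $\mathrm O(m)$, we may assume $l=\sum_ib_ig_{ii}$, so that $\|l\|_2=\|b\|/\sqrt m$.

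The functions $\binom mk^{1/2}\det g_{IJ}$ with $|I|=|J|=k$ and $0\le k\le m$ are orthonormal on $\mathrm O(m)$. Collect the coefficients of $\tilde\phi$ into vectors $\xi_k\in\Lambda^k\otimes\Lambda^k$, so that $\sum_k\|\xi_k\|^2=1$. The only exterior powers in the $\mathrm O(m)$-module $\mathbb C^m\otimes\Lambda^k$ are $\Lambda^{k\pm1}$, each occurring once. The coisometry onto $\Lambda^{k+1}$ is $e_i\otimes\omega\mapsto a_i^\dagger\omega/\sqrt{k+1}$. For minors of sizes $k+1$ and $k$, Schur orthogonality gives
\[
\int_{\mathrm O(m)}\det g_{I'J'}\;g_{ii}\;\det g_{IJ}\,dg=\frac{(a_i^\dagger)_{I'I}\,(a_i^\dagger)_{J'J}}{(k+1)\binom m{k+1}} .
\]
By \eqref{eq:yang} it follows that
\[
\int|\tilde\phi|^2l=2\operatorname{Re}\sum_{k=0}^{m-1}\frac{\langle\xi_{k+1},Q\xi_k\rangle}{\sqrt{(k+1)(m-k)}}\le\frac{2\|b\|}{\sqrt m}\sum_k\|\xi_{k+1}\|\,\|\xi_k\|\le2\|l\|_2 .\qedhere
\]
\end{proof}

\paragraph{Upper bound.}
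Let $s\ge1$ or $-\frac1{40}\le s\le0$, so that $s(s-1)\ge0$. By Lemma~\ref{lem:sharp} and \eqref{eq:step},
\[
\E R^s\le1+\frac{2s(s-1)}m+O(m^{-3/2}).
\]
The error terms are summable. Iterating as in Lemma~\ref{lem:rank} gives $\E|\phi|^{2s}\lesssim m^{2s(s-1)}\|\phi\|_2^{2s}$ for non-zero $\phi\in\mathcal E_m$.

By \eqref{eq:Y}, for fixed $g_+$ the derivative $\partial C$ is an element of $\mathcal E_{2n}$ as a function of $g$. Its squared norm $V(g_+)$ is a quadratic form in $Y$. So $V$ is a non-negative polynomial of degree at most $4$ in $g_+$, with mean $\Var$. Fact~\ref{fact:hyper} gives $\E V^s\lesssim\Var^s$ for $s\ge1$, and Lemma~\ref{lem:degree} gives the same for $-s_1\le s\le0$ with a small absolute $s_1\le\frac1{40}$. Multiplying the two estimates proves the upper bound.

\paragraph{The extremal example.}
Let $\chi$ be the character of $\mathcal F$. It is real, and $\chi(g)^2=\det(1+g)$, where the determinant is taken in $\SO(2n)$. For the maximally entangled projector, $C=4^{-n}\chi^2$. This is a class function, so $\partial C=\frac d{dt}C(ge^{tg_j})|_{t=0}$ with the Haar-distributed element $g=g_+g_-$.

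Since $H^2=-\frac14$, we can write $\chi(ge^{tg_j})=r\cos(\theta+t/2)$, where $r\ge0$ and $\theta$ depend on $g$. Invariance of the Haar measure under $g\mapsto ge^{tg_j}$ makes $\theta$ uniform and independent of $r$. Now
\[
\det(1+g)=r^2\cos^2\theta,\qquad4^n\,\partial C=-r^2\cos\theta\sin\theta .
\]
For $a>-\frac12$, the moment $\E|4^n\partial C|^a$ is therefore $\E\det(1+g)^a$ times a positive constant that does not depend on $n$. Keating and Snaith~\cite{ks} proved that $\E\det(1+g)^a=\Theta(n^{a(a-1)/2})$ on $\SO(2n)$ for such $a$. Taking $a=2s$ and $a=2$ gives
\[
\E X^s=\Theta\bigl(n^{s(2s-1)}\cdot n^{-s}\bigr)=\Theta\bigl(n^{2s(s-1)}\bigr)\qquad(s>-\tfrac14).
\]
This completes the proof of Theorem~\ref{thm:match}. \qed

\end{document}
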